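\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\mov}{\operatorname{mov}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Configuring Lightning:\\ Outside Capital and the Demand for Block Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payment channels save block space only if they are in the right places and have the right sizes. Br\^anzei, Segal-Halevi and Zohar asked how channels should be configured for a given sequence of transfers among users with fixed budgets.

We study this question for $n$ cooperating users, arbitrary sequences, and networks that may be rebuilt over time. Every transfer must be executed, and the cost is the number of two-party blockchain records. An algorithm may borrow up to $\kappa$ times the users' total money, for a fixed $\kappa$. It is compared with the best configuration that knows the sequence and borrows nothing.

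For every $\kappa>0$, a polynomial-time offline algorithm comes within a constant factor, apart from $O(n)$ set-up records. For $\kappa=0$, some logarithmic factor is NP-hard to achieve. Online, the best competitive ratio, deterministic or randomized, is unbounded for $\kappa=0$, is $\Theta(\log n)$ for $0<\kappa<1$, and is $\Theta(\log\log n)$ for $\kappa>1$. The last bound is attained by a star.
\end{abstract}

\section{Introduction}

The lightning network \cite{PD16} replaces blockchain transactions by locked money. A payment can stay off the chain when suitable channels hold enough coins. Otherwise someone must buy a record, either to pay directly or to open, close or refill a channel. The demand for block space therefore depends on how well the channels are configured.

Br\^anzei, Segal-Halevi and Zohar \cite{BSZ17} studied this demand, and the resulting fees, for Poisson transfers on two fixed topologies: disjoint pairs and a star. They closed by asking for the optimal configuration when users have fixed initial budgets and the transfers form an arbitrary feasible sequence. In practice the sequence is not known ahead of time, so the question also has an online version.

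We answer both versions, taking the total number of records as the cost. We assume nothing about who pays whom, the sizes of the payments, or the distribution of wealth. The answer is governed by one parameter, the amount of outside capital available to the network.

\medskip
\noindent\textbf{Summary of our findings.}
Let $B$ be the users' total money. Let $\OPT$ be the least number of records with which they could execute the sequence if they knew it in advance and borrowed nothing. Suppose that an algorithm may keep up to $\kappa B$ on loan, where $\kappa$ is fixed. The table gives the best possible ratio between its number of records and $\OPT$, allowing for a set-up cost that does not depend on the sequence.

\begin{center}
\begin{tabular}{||l|c|c|c||}
\hline
 & $\kappa=0$ & $0<\kappa<1$ & $\kappa>1$\\
\hline\hline
Offline, polynomial time & $\Omega(\log n)$ unless P $=$ NP & $O(1)$ & $O(1)$\\
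\hline
Online & unbounded & $\Theta(\log n)$ & $\Theta(\log\log n)$\\
\hline
\end{tabular}
\end{center}

The upper bounds (Theorems \ref{thm:mesh} and \ref{thm:star}) are deterministic, and their constants depend only on $\kappa$. The online lower bounds (Theorems \ref{thm:loglog}--\ref{thm:zero}) hold for randomized algorithms using any topology. The hardness result is Theorem \ref{thm:hard}. At $\kappa=1$ exactly, we only place the online ratio between the two rates.

Thus an arbitrarily small fixed share of outside capital makes the problem tractable. A second change occurs when the outside capital exceeds the users' own money. The cost of not knowing the future then falls exponentially, and a single bank has the best worst-case ratio of any topology, up to a constant.

\subsection{An overview of our approach}

Whether a network can support a distribution of wealth is decided by its cuts. This lets us ignore individual routes and work with capacities alone.

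\medskip
\noindent\textbf{A mesh with a small bank.}
We relax the problem to a sequence of packing and covering constraints on fractional channels of geometrically increasing sizes. The relaxation can be solved offline, and followed online with a logarithmic loss. The main work is to turn a fractional solution into real channels while losing only a constant factor in records and a factor $1+O(\eps)$ in capital. For each size we keep a sparse approximation of an old copy of the fractional network. A small bank absorbs the errors.

\medskip
\noindent\textbf{A star with a large bank.}
When $\kappa>1$, a bank can afford to route everything, but it must guess how rich each user will become. Doubling a channel whenever it overflows loses a logarithmic factor. Instead, our bank charges a virtual rent whenever its capital is scarce. It sets each capacity to the geometric mean of what the user has needed and what the rent permits. Whichever way this guess fails, the remaining uncertainty shrinks to its square root.

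\medskip
\noindent\textbf{The threshold.}
When $\kappa<1$, some channels must serve the needs of both their endpoints. The algorithm then has to discover whose wealth moves against whose. We hide a matching that takes $\Omega(\log n)$ rounds to learn, and show that each round costs $\Omega(n)$ records.

\subsection{Related Work}

\cite{AWW18} study channel design for a sequence of transfers. They show that a hub needs at most twice the optimal capital, and give an online hub whose guarantee is logarithmic in the amount of capital. \cite{CKS25} choose one network for the whole sequence. They give a linear program for its capacities, the factor two for the star, and an $O(n)$-approximation when transfers may be rejected at a cost. \cite{FNS21} formulate the offline scheduling of capacity changes on a given graph. Our benchmark may rebuild its network at any time, and our ratios do not depend on the amounts or on the length of the sequence.

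Most other online work concerns a single channel. \cite{ABWW19} prove impossibility results for admission control, \cite{BCM22} add recharging and rebalancing, and \cite{BDD26} treat admission as a knapsack problem and leave networks open. For stochastic demand, \cite{SZ20} and \cite{GHS25} study cost-minimizing topologies and compare them with the star.

Several of our tools are borrowed. The view that feasibility depends only on the wealth of each party appears in \cite{DGGP11,Pic26}. The online algorithm for packing and covering constraints, and the plan of rounding its output, come from \cite{BBLS23}. We use the sparsifiers of \cite{BSS12}. Charging rent only when space runs out is the idea behind the caching algorithm of \cite{You02}. Minimizing the number of reallocations is studied in other models in \cite{BMS98,YZ12,IMMP20}, and the short proof of Theorem \ref{thm:zero} is a bisection argument of the kind used in \cite{YZ12}.

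\section{Model}

The input is the one proposed in \cite{BSZ17}:
\begin{itemize}
\item There is a set $N$ of $n\ge3$ users. User $u$ has a budget of $K_u\ge0$ [bitcoins], and $B=\sum_uK_u>0$.
\item There is a finite sequence of transfers. In step $k$, user $i_k$ pays $z_k>0$ [bitcoins] to another user $j_k$.
\item The \emph{wealth} $W_u(k)$ is $K_u$ plus the net amount received by $u$ in the first $k$ steps. The sequence is feasible: $W_u(k)\ge0$ always.
\end{itemize}
A network may also contain intermediaries, such as a bank, whose wealth is always zero. Users and intermediaries are called \emph{parties}.

A \emph{state} gives each pair $e$ of parties a channel of capacity $c_e\ge0$, split into two nonnegative balances. It also gives each party $u$ an on-chain position $o_u\in\mathbb R$. If $x_u$ is the sum of the balances of $u$, then the state after step $k$ must satisfy
\[
o_u+x_u=W_u(k).
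\]
Initially all capacities are zero.

A \emph{record} is a blockchain transaction between two parties. Each step uses a set of records, possibly empty, subject to three rules:
\begin{itemize}
\item A capacity $c_e$ changes only if the pair $e$ is one of the records.
\item A position $o_u$ changes only if $u$ belongs to one of the records.
\item Coins are conserved: in each connected component of the graph of records, the changes in positions and in the capacities of the records sum to zero.
\end{itemize}
Direct payments, openings, closings, resets and resizings each take one record. In a step without records, the balances change by a flow from $i_k$ to $j_k$, which is a lightning payment over one or more paths. The parties cooperate, so the records and off-chain moves of one step are settled together.

A \emph{configuration} is a sequence of states and records obeying these rules. Its cost is its number of records. The \emph{debt} of a state is $\sum_u\max\{-o_u,0\}$, summed over all parties. A configuration is \emph{$\kappa$-financed} if its debt never exceeds $\kappa B$. Since $\sum_uo_u+\sum_ec_e=B$, its total capacity never exceeds $(1+\kappa)B$. We write $\OPT$ for the least cost of a debt-free configuration.

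An online algorithm knows the budgets, and chooses step $k$ after seeing the first $k$ transfers. It is \emph{$\gamma$-competitive} if its expected cost on every sequence is at most $\gamma\cdot\OPT+b$, where $b$ does not depend on the sequence. Our upper bounds have the form $\gamma\cdot(\OPT+n)$. If every user takes part in some transfer, then $\OPT\ge n/2$ and the additive term can be absorbed.

\medskip
\noindent\textbf{Notation.}
We omit $k$ when it is clear, and write $f(S)=\sum_{u\in S}f_u$ and $t_+=\max\{t,0\}$. Let $c[S]$ be the total capacity of the channels with both ends in $S$, and $c\langle S\rangle$ that of the channels with at least one end in $S$. Put $\cut(S)=c\langle S\rangle-c[S]$ and $\deg(u)=\cut(\{u\})$.

\section{Analysis of a Single State}

\begin{lemma}[Feasible balances]\label{lem:hall}
In every state, $c[S]\le x(S)\le c\langle S\rangle$ for every set $S$ of parties. Conversely, suppose that numbers $x_u$ sum to the total capacity and satisfy $x(S)\ge c[S]$ for all $S$. Then the channels can be split so that the balances of each party $u$ sum to $x_u$.
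\end{lemma}
\begin{proof}
The set $S$ owns all the coins in its internal channels, and none in the channels that miss it. For the converse, we must assign the capacity of each channel to its endpoints, with $u$ receiving $x_u$. A family of channels whose endpoints form the set $S$ has capacity at most $c[S]\le x(S)$. The assignment therefore exists by the max-flow min-cut theorem.
\end{proof}

Both of our algorithms use one intermediary, the \emph{bank}. After each transfer they specify capacities $c$ between users, a capacity $h_u\ge0$ between each user and the bank, and a loan $d_u\ge0$ taken by each user.

\begin{lemma}[Networks with a bank]\label{lem:bank}
Suppose that after every transfer
\begin{equation}\label{eq:feas}
c[S]\le W(S)+d(S)\le c\langle S\rangle+h(S)\qquad\text{for all }S\subseteq N,
\end{equation}
where $c$ counts only channels between users. Then these parameters can be implemented online, with debt $c[N]+h(N)-B$. The cost is at most $n$, plus three records for each change of a capacity $c_e$, plus one for each change of a pair $(h_u,d_u)$.
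\end{lemma}
\begin{proof}
Give user $u$ the position $-d_u$ and the total balance $W_u+d_u$. Give the bank the remaining balance $c[N]+h(N)-B-d(N)$, and the opposite position. The left inequality of \eqref{eq:feas} is the condition of Lemma \ref{lem:hall} for sets without the bank. By taking complements, the right inequality is the condition for sets with the bank. So the state exists, and its debt is as claimed.

Use a record for every changed $c_e$. Also use a record between $u$ and the bank in the first step, and whenever $h_u$, $d_u$ or a capacity at $u$ changes. The records of a step then form one connected component that contains all changes, so the three rules hold.
\end{proof}

For a debt-free configuration, let $\ell_u$ be $W_u$ minus the balances of user $u$ in channels with other users. Let $G_u=o_u+\deg(u)$.

\begin{lemma}[Debt-free configurations]\label{lem:free}
In a debt-free configuration:
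\begin{enumerate}
\item[(a)] $\ell_u\ge0$, and $c[S]+\ell(S)\le W(S)$ for all $S\subseteq N$, with equality for $S=N$;
\item[(b)] $G_u\ge W_u$ and $G(N)\le2B$;
\item[(c)] $\ell_u$ and $G_u$ change only in steps where $u$ belongs to a record.
\end{enumerate}
\end{lemma}
\begin{proof}
An intermediary has no wealth and no debt, so its balances are zero. Hence $\ell_u$ equals $o_u$ plus the capacities between $u$ and intermediaries. This gives (a) and (c). Part (b) follows from $x_u\le\deg(u)$, from $o\ge0$, and from $\sum_uo_u+\sum_ec_e=B$.
\end{proof}

\section{Mesh Topology}

In this section and the next we scale so that $B=1$, fix a rational $\eps\in(0,1/20]$, and put $\rho=\eps/n$.

\subsection{Fractional channels}

The \emph{sizes} are $\rho,2\rho,4\rho,\dots$, up to the first one that is at least $1$. An \emph{item} $a$ consists of a size $s_a$ and a set $e_a$ of one or two users. We call it a \emph{loop} or a \emph{link}, respectively, and write $a\ni u$ for $u\in e_a$. There are $O(n^2\log(n/\eps))$ items.

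Put $V_u=2W_u+\rho$. After each transfer we ask for a nonnegative vector $y$, indexed by items, such that for all $S\subseteq N$,
\begin{align}
\sum_{a:\,e_a\subseteq S}s_ay_a&\le W(S)+\rho|S|,\tag{P}\\
\sum_a\min\{s_a,V(e_a\cap S)\}\,y_a&\ge W(S).\tag{C}
\end{align}
The minimum in (C) prevents a tiny fraction of a huge channel from serving a poor user. We write (P$_\eps$) for (P) with its right side multiplied by $1+\eps$. The \emph{movement} of a sequence of vectors is $\mov(y)=\sum_{k\ge1}\|y(k)-y(k-1)\|_1$, where $y(0)=0$.

\begin{lemma}[Relaxation]\label{lem:relax}
Some sequence satisfying {\rm(P)} and {\rm(C)} has movement at most $6\,\OPT+n$.
\end{lemma}
\begin{proof}
Take an optimal configuration, and regard $\ell_u$ as a channel on the set $\{u\}$. Represent a channel of capacity $c>0$ on a set $e$ of users by the item $(e,s)$ with weight $y=c/s\le1$, where $s$ is the least size with $s\ge c$. Then (P) follows from Lemma \ref{lem:free}(a).

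If $e$ meets $S$, this channel contributes $\min\{c,\,yV(e\cap S)\}$ to (C). When $s=\rho$, this equals $c$. Otherwise $y>1/2$, and it is at least $\min\{c,W(e\cap S)\}$. In both cases it is at least the amount that $S$ owns in the channel. Summing over channels gives (C).

The initial loops have norm at most $n$. A record changes at most one channel between users and two loops, and each such change moves $y$ by at most $2$.
\end{proof}

\subsection{From fractional channels to real channels}

Suppose that vectors $y(k)$ satisfying (P$_\eps$) and (C) arrive online. Taking $S=N$ gives
\begin{equation}\label{eq:mass}
\sum_as_ay_a\le(1+\eps)^2\le1+3\eps .
\end{equation}
We use the following result of \cite{BSS12}. Given a weighted graph on $p$ vertices, one can find in deterministic polynomial time a reweighted subgraph with $O(p/\eps^2)$ edges that preserves every cut within a factor $1\pm\eps$. We call it a \emph{sparsifier}.

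In each step we first update the channels between users, and then the channels with the bank.

\medskip
\noindent\textbf{Channels between users.}
For each size $s$, keep a \emph{snapshot} $\hat y$ of $y$ on the links of size $s$. It is initially zero, and $m_s$ denotes its total weight. Renew it whenever the movement of $y$ on these links since the last renewal exceeds $\eps m_s$. After each step, $y$ and $\hat y$ then differ on these links by at most $\eps m_s$ in norm. With \eqref{eq:mass}, this gives
\begin{equation}\label{eq:snap}
\sum_{\text{links }a}s_a\hat y_a\le\frac{1+3\eps}{1-\eps}\le2,
\qquad
\sum_{\text{links }a}s_a|y_a-\hat y_a|\le2\eps .
\end{equation}

Let $\hat y_s(u)$ be the snapshot weight of the links of size $s$ at $u$. Call $u$ \emph{active at size $s$} if $\hat y_s(u)\ge\eps^2$. At most $2m_s/\eps^2$ users are active at size $s$. Put $M_a=\hat y_a$ if $a$ is a link with both ends active at size $s_a$. Put $M_a=0$ for all other items.

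At each renewal of size $s$, compute a sparsifier of the graph on the active users with edge weights $sM_a$. The real capacities $c$ are the sum of the current sparsifiers of all sizes.

Write $M[S]$ and $M\langle S\rangle$ for the capacities obtained from the weights $s_aM_a$. Put
\[
D_u=\sum_{s:\ u\text{ is active at }s}s\,\hat y_s(u).
\]
Then $D(N)\le4$ by \eqref{eq:snap}, and $D_u$ bounds the degree of $u$ under these weights. The quantities $c[S]$ and $c\langle S\rangle$ equal $\frac12\bigl(\sum_{u\in S}\cut(\{u\})\mp\cut(S)\bigr)$, and likewise for $M$. Hence
\begin{equation}\label{eq:sparse}
c[S]\le M[S]+\eps D(S),\qquad c\langle S\rangle\ge M\langle S\rangle-\eps D(S).
\end{equation}

\noindent\textbf{Channels with the bank.}
We \emph{refresh} user $u$ on the following occasions:
\begin{itemize}
\item in the first step;
\item when a snapshot is renewed at a size at which $u$ is active just before or just after;
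\item when the movement of $y$ on the items at $u$ since its last refresh exceeds $\eps^3$.
\end{itemize}
Between refreshes, $D_u$ and the weights $M_a$ at $u$ stay constant.

Let $F_u(\theta)=\sum_{a\ni u}y_a\min\{s_a,\theta\}$. At a refresh, set $H_u$ to the larger of $3\rho$ and $\max\{\theta\ge0:F_u(\theta)\ge\theta/4\}$, and keep this value until the next refresh. In every step define
\[
p_u=\sum_{a\ni u}s_a(M_a-y_a)_+,\qquad
q_u=\sum_{a\ni u}\min\{s_a,H_u\}\,(y_a-M_a)_+ .
\]
These measure the excess and the shortfall of $M$ at $u$, relative to $y$. At a refresh, and only then, set
\[
d_u=p_u+2\eps D_u+\eps H_u+2\rho,\qquad
h_u=d_u+q_u+\eps D_u+\eps H_u .
\]

\begin{lemma}[Between refreshes]\label{lem:between}
After every step, $V_u\le H_u$ and $H(N)\le14$. Moreover, since the last refresh of $u$, the value $p_u$ has changed by at most $\eps D_u$, and $q_u$ by at most $\eps H_u$.
\end{lemma}
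\begin{proof}
Since the last refresh, $F_u(\theta)$ has changed by at most $\eps^3\theta\le\theta/12$, for every $\theta$.

If $W_u<\rho$, then $V_u<3\rho\le H_u$. Otherwise, (C) with $S=\{u\}$ gives $F_u(V_u)\ge W_u\ge V_u/3$. At the last refresh, $F_u$ was therefore at least $V_u/4$ at the same argument, so $V_u\le H_u$.

If $H_u>3\rho$, then now $F_u(H_u)\ge H_u/4-H_u/12$. Hence $H_u\le6\sum_{a\ni u}s_ay_a$. By \eqref{eq:mass}, $H(N)\le3\eps+12(1+3\eps)\le14$.

Only items with $M_a>0$ contribute to $p_u$. At their sizes $u$ is active, so $s_a\le D_u/\eps^2$. Thus $p_u$ has changed by at most $\eps^3D_u/\eps^2$. The coefficients in $q_u$ are at most $H_u$, so $q_u$ has changed by at most $\eps^3H_u$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
The construction gives a configuration with debt $O(\eps)$ and cost $O(\eps^{-5}\mov(y)+n)$. The implied constants are absolute.
\end{lemma}
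\begin{proof}
We apply Lemma \ref{lem:bank}. Below, $p$ and $q$ denote current values.

\emph{Feasibility.} By Lemma \ref{lem:between},
\[
d_u\ge p_u+\eps D_u+\eps W_u+2\rho,\qquad h_u\ge d_u+q_u+\eps D_u .
\]
By \eqref{eq:sparse} and (P$_\eps$),
\begin{align*}
c[S]&\le\sum_{a:\,e_a\subseteq S}s_ay_a+p(S)+\eps D(S)\\
&\le(1+\eps)W(S)+2\rho|S|+p(S)+\eps D(S)\le W(S)+d(S).
\end{align*}
Next, substitute $y_a\le M_a+(y_a-M_a)_+$ in (C). The coefficient of $a$ is at most $s_a$, and also at most $\sum_{u\in e_a\cap S}\min\{s_a,H_u\}$. Therefore $W(S)\le M\langle S\rangle+q(S)$. By \eqref{eq:sparse},
\[
W(S)+d(S)\le c\langle S\rangle+\eps D(S)+q(S)+d(S)\le c\langle S\rangle+h(S).
\]

\emph{Debt.} We have $D(N)\le4$ and $H(N)\le14$. Also $p(N)\le4\eps$, by \eqref{eq:snap} and $M\le\hat y$. So by \eqref{eq:sparse} and Lemma \ref{lem:between}, the debt is
\[
c[N]+h(N)-1\le M[N]+q(N)-1+O(\eps).
\]
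For a link $a$ with ends $u,v$, we have $\min\{s_a,H_u\}+\min\{s_a,H_v\}\le s_a+\min\{s_a,H_u,H_v\}$. Hence
\[
M[N]+q(N)\le\sum_as_a\max\{y_a,M_a\}+X,\qquad
X=\sum_{\text{links }a}\min\{s_a,H_u,H_v\}\,(y_a-M_a)_+ .
\]
The first sum is at most $1+5\eps$, by \eqref{eq:mass} and \eqref{eq:snap}.

To bound $X$, use $(y_a-M_a)_+\le|y_a-\hat y_a|+(\hat y_a-M_a)$. A link with $\hat y_a>M_a$ has an inactive end, and we charge it to that end. This gives
\[
X\le2\eps+\sum_u\ \sum_{s:\ u\text{ is inactive at }s}\min\{s,H_u\}\,\hat y_s(u).
\]
For $s\le H_u/\eps$ the term is at most $\eps^2s$. The sizes are geometric, so these terms sum to at most $2\eps H(N)$. For $s>H_u/\eps$ the term is at most $\eps s\,\hat y_s(u)$, and these terms sum to at most $4\eps$. So $X=O(\eps)$, and the debt is $O(\eps)$.

\emph{Cost.} Consider a renewal of size $s$, and let $\mu$ be the movement on its links since the previous renewal. The old value of $m_s$ is less than $\mu/\eps$, and the new value exceeds it by at most $\mu$. So $O(\mu/\eps^3)$ users are active before or after, and the old and new sparsifiers have $O(\mu/\eps^5)$ edges. Different renewals are charged to disjoint parts of the movement. The remaining refreshes number at most $n+2\mov(y)/\eps^3$.
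\end{proof}

\subsection{The number of records}

We use Theorem 1.1 of \cite{BBLS23}. Suppose that nonempty sets $\{y\in\mathbb R_+^d:C_ky\ge\mathbf1,\ P_ky\le\mathbf1\}$, with nonnegative matrices $C_k$ and $P_k$, arrive online. Then a deterministic algorithm finds $y(k)\ge0$ with $C_ky(k)\ge\mathbf1$ and $P_ky(k)\le(1+\eps)\mathbf1$. Its movement is $O(\eps^{-1}\log(d/\eps))$ times the least movement of a sequence lying in the given sets.

\begin{theorem}[Any positive outside capital]\label{thm:mesh}
Fix $0<\kappa\le1$.
\begin{enumerate}
\item[(a)] Given rational budgets and the whole sequence of rational transfers, one can compute in polynomial time a $\kappa$-financed configuration of cost $O(\kappa^{-5})\cdot(\OPT+n)$.
\item[(b)] Some deterministic online algorithm is $\kappa$-financed and has cost $O(\kappa^{-6}\log(n/\kappa))\cdot(\OPT+n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
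Choose $\eps=\Theta(\kappa)$ so that the debt in Lemma \ref{lem:round} is at most $\kappa$.

(a) Minimizing $\mov(y)$ subject to (P) and (C) is a linear program. For fixed $y\ge0$, the slack of (P) and the slack of (C) are submodular functions of $S$. So the constraints can be separated, and the program solved, in polynomial time \cite{GLS88}. Now apply Lemmas \ref{lem:relax} and \ref{lem:round}. The rounding takes polynomial time, and the balances are found by maximum flow.

(b) Discard the constraints (C) with $W(S)=0$, and divide every other constraint with $S\ne\emptyset$ by its right side. The quoted theorem then applies with $d=O(n^2\log(n/\eps))$. By Lemma \ref{lem:relax}, its output has movement $O(\eps^{-1}\log(n/\eps))\cdot(\OPT+n)$. Apply Lemma \ref{lem:round}.
\end{proof}

\section{Star Topology}

We now take $c=0$ and $d=0$, so that only the bank borrows. By Lemma \ref{lem:bank}, it suffices to keep $h_u\ge W_u$ for every user. The debt is $h(N)-1$, and each change of some $h_u$ costs one record.

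\subsection{Channel operation}

Put $L=\lceil\log_2\log_2(n/\eps^2)\rceil$ and $\eta=\eps/L$. The bank keeps a virtual \emph{clock}, and divides the history of each user into \emph{phases}. The current phase of $u$ has two attributes:
\begin{itemize}
\item Its \emph{peak} $R$ is the largest value of $W_u+\rho$ in the phase, including the value at its start.
\item Its \emph{age} $t$ is $\eps$ plus the clock time since its start.
\end{itemize}
The first phase starts before the first transfer. A phase ends as soon as $Rt\ge1$, and a new one starts at once. Since $R\le2$, a new phase has $Rt<1$.

The capacity $h_u$ is set by the rule
\[
h_u=\begin{cases}
\sqrt{\eta R/t}&\text{if }Rt<\eta/2\quad\text{(a \emph{guess})},\\
(1+\eps)R&\text{otherwise}.
\end{cases}
\]
It is set at the start of a phase, whenever $R$ exceeds $h_u$, and whenever a guess \emph{expires}, meaning that $t$ reaches $\eta/h_u$. Both cases of the rule give $h_u>R>W_u$.

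After each transfer, the bank updates the peaks, phases and capacities. Then, as long as $h(N)>2+20\eps$, it advances the clock and applies the same rules. Only the capacities at which the clock stops are put on the blockchain. We show below that it does stop.

\subsection{The number of records}

The \emph{rent} of a phase of user $u$ is the integral of $h_u$ over the clock time of the phase.

\begin{lemma}[Cost of a single phase]\label{lem:phase}
Every phase, complete or not, has rent at most $1+2\eps$. Within it, the capacity is set at most $L+O(\eps^{-1}\log(L/\eps))$ times.
\end{lemma}
\begin{proof}
The quantity $\omega=Rt/\eta$ never decreases within a phase, and starts at no less than $\eps^2/n$. Consider a guess $h$ made at peak $R$ and age $t$. If the peak later exceeds $h$, the new value of $\omega$ is at least $ht/\eta=\sqrt\omega$. If the guess expires, the new value is at least $R/h=\sqrt\omega$. After $L$ guesses have been replaced, $\omega\ge(\eps^2/n)^{2^{-L}}\ge1/2$. So there are at most $L$ guesses. A guess $h$ lasts for clock time at most $\eta/h$, so the guesses pay rent at most $L\eta=\eps$ in total.

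After the guesses, $h_u\le(1+\eps)R$. The peak never decreases, and $Rt\le1$ while the clock runs. Hence the remaining rent is at most $1+\eps$.

Let the first setting that is not a guess be made at peak $R_0$ and age $t_0$, so that $R_0t_0\ge\eta/2$. Each later setting has a peak more than $1+\eps$ times that of the previous one, and less than $1/t_0\le2R_0/\eta$. There are thus $O(\eps^{-1}\log(2/\eta))$ such settings.
\end{proof}

\begin{theorem}[Outside capital above the users' money]\label{thm:star}
For every fixed $\kappa>1$, some deterministic online algorithm maintains a $\kappa$-financed star, in which only the bank borrows, at cost $O(\log\log n)\cdot(\OPT+n)$.
\end{theorem}
\begin{proof}
Take $\eps\le\min\{1,\kappa-1\}/20$. Whenever the clock stops, the debt is at most $1+20\eps\le\kappa$.

At any point of the execution, let $\theta$ be the total clock time and $P$ the number of completed phases. The clock runs only while $h(N)>2+20\eps$. So by Lemma \ref{lem:phase},
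\begin{equation}\label{eq:rent}
(2+20\eps)\,\theta\le(1+2\eps)(P+n).
\end{equation}

Take the numbers $G_u$ of an optimal configuration. By Lemma \ref{lem:free}(c), at most $2\,\OPT$ phases contain a change of their user's $G_u$. Consider any other completed phase, with final peak $R$ and age $t$. Throughout it, $G_u+\rho\ge R$. The integral of $G_u+\rho$ over its clock time is therefore at least $R(t-\eps)\ge1-2\eps$. Since $\sum_u(G_u+\rho)\le2+\eps$ at all times,
\[
P\le2\,\OPT+\frac{2+\eps}{1-2\eps}\,\theta .
\]
For $\eps\le1/20$ we have
\[
\frac{(2+\eps)(1+2\eps)}{(1-2\eps)(2+20\eps)}\le\frac{2+6\eps}{2+14\eps}\le1-2\eps .
\]
With \eqref{eq:rent}, this gives $P\le2\,\OPT+(1-2\eps)(P+n)$, that is,
\[
P+n\le\frac{2\,\OPT+n}{2\eps}.
\]
Thus both the clock time and the number of settings are bounded, and the clock always stops. By Lemmas \ref{lem:bank} and \ref{lem:phase}, the cost is
\[
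O\bigl(\eps^{-1}L+\eps^{-2}\log(L/\eps)\bigr)\cdot(\OPT+n).\qedhere
\]
\end{proof}

\section{Lower Bounds for All Topologies}

In the online lower bounds we draw a random sequence, independently of the algorithm. A $\gamma$-competitive algorithm has expected cost at most $\gamma\,\mathbb E[\OPT]+b$ on such a sequence. Users who are not mentioned have no budget and make no transfers.

\subsection{Any amount of outside capital}

\begin{theorem}[Doubly logarithmic bound]\label{thm:loglog}
For every fixed $\kappa\ge0$, every randomized $\kappa$-financed online algorithm has competitive ratio $\Omega(\log\log n)$.
\end{theorem}
\begin{proof}
For an integer $L$, put $Q=\lceil6(1+\kappa)\rceil\,2^L$ and $\Gamma=Q^{2^L}$. Take the largest $L$ with $\Gamma+1\le n$, so that $L=(1-o(1))\log_2\log_2n$. There is a \emph{treasury} with budget $B=3\cdot2^L\Gamma/Q$, and there are $\Gamma$ \emph{clients} with no budget.

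\emph{The sequence.} We group the transfers into days. On each of the first $J$ days a \emph{game} starts, and the clients take turns cyclically in playing these games. A game starts with $R=t=1$ and has $L$ rounds. In round $j$, let $g_j=Q^{2^{L-j}}$ and toss a fair coin:
\begin{itemize}
\item On heads, multiply $R$ by $g_j$. The treasury pays $R$ to the client, who pays it back at once.
\item On tails, multiply $t$ by $g_j$. The game then waits for $t$ nights.
\end{itemize}
Within a day the games move in order of their start, each until it waits or ends. At the start of round $j$ we have $Rtg_j^2=\Gamma$, and the final values satisfy $Rt=\Gamma/Q$. A game with final value $t$ lasts at most $2t<\Gamma$ nights, so the games of one client do not overlap.

\emph{The optimum.} For each game, open a channel between the treasury and the client with capacity equal to the final $R$. Close it with the game's last transfer. Each of the $2^L$ coin patterns determines the final $R$ and $t$, and at most $2t+1\le3t$ games with that pattern are in progress on one day. The total capacity is thus at most $2^L\cdot3\Gamma/Q=B$. So the sequence is feasible and $\OPT\le2J$.

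\emph{The algorithm.} The \emph{rent} of a round is the sum of its client's degree over its nights. On each night the clients' degrees sum to at most $2(1+\kappa)B\le\Gamma$, and there are at most $J+\Gamma$ nights. So at most $J+\Gamma$ rounds have rent $\Gamma$ or more.

Consider round $j$ of client $u$, just before the toss. If $\deg(u)<Rg_j$, then heads forces a record containing $u$. If $\deg(u)\ge Rg_j$, then on tails either the round has a record containing $u$, or its rent is at least $Rg_j\cdot tg_j=\Gamma$. In expectation, at least $JL/2-J-\Gamma$ rounds therefore have a record containing their client. A record is counted by at most two rounds. Letting $J\to\infty$ gives $\gamma\ge(L-2)/8$.
\end{proof}

\subsection{Outside capital below the users' money}

\begin{theorem}[Logarithmic bound]\label{thm:log}
For every fixed $0\le\kappa<1$, every randomized $\kappa$-financed online algorithm has competitive ratio $\Omega(\log n)$.
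\end{theorem}
\begin{proof}
Put $\delta=1-\kappa$ and $\xi=1/\lceil8/\delta\rceil$. Let $p$ be the largest power of two with $2p+1\le n$. There are $2p$ \emph{traders} with budget $1+\xi$ each, and a \emph{router} with budget $2p\xi$. The algorithm's total capacity is always at most
\[
(2-\delta)\cdot2p(1+2\xi)\le4p-\delta p .
\]

\emph{The sequence.} The sequence consists of independent epochs. An epoch starts with two classes of $p$ traders, which are \emph{mates}. While the class size $m$ is at least $32/\delta$, we play a round. Each class $A$ is split uniformly and independently into halves $A^+$ and $A^-$, giving each trader a sign $\sigma_u=\pm1$. The halves are the new classes. If $A$ and $Z$ were mates, then $A^+,Z^-$ become mates, and so do $A^-,Z^+$.

In a \emph{sweep}, the $i$th negative trader pays $\xi$ to the $i$th positive trader, for $i=1,\dots,p$, in a fixed order of the traders. A round consists of $1/\xi$ sweeps, then $2/\xi$ sweeps in the opposite direction, and then $1/\xi$ sweeps. Thus the wealth of trader $u$ moves to $K_u+\sigma_u$, then to $K_u-\sigma_u$, and then back to $K_u$.

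\emph{The optimum.} Match the traders of each final class with those of its mate. Matched traders have opposite signs in every round of the epoch. Give each matched pair a channel of capacity $2$, and each trader a channel of capacity $2\xi$ with the router, all split evenly. The first channels hold the effect of the completed sweeps, and the second hold that of the current sweep. Hence $\OPT$ is at most $2p$ per epoch, plus $2p$.

\emph{The algorithm.} Fix a round and condition on the past. All cuts and degrees below refer to the algorithm's capacities at the start of the round. Put $\Delta=64/\delta$. Let $T_0$ be the set of traders with degree above $\Delta$, so that $|T_0|\le8p/\Delta=\delta p/8$. Let $U^+$ and $U^-$ be the positive and negative traders outside $T_0$, and put $Y=\cut(U^+)+\cut(U^-)$.

A channel with exactly one end in $U^+\cup U^-$ contributes its capacity to $Y$. A channel with both ends there contributes twice its capacity if their signs differ, and nothing otherwise. Two traders have different signs with probability at most $1/2+1/m$. Therefore
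\[
\mathbb E[Y]\le(4p-\delta p)(1+2/m)\le4p-3\delta p/4 .
\]

Let $T$ be the set of traders that belong to a record during the round, and let $S=U^+\setminus T$. The positions in $S$ and the channels meeting $S$ do not change, while $W(S)$ varies by $2|S|$. By Lemma \ref{lem:hall}, $\cut(S)\ge2|S|$. The same holds for $U^-\setminus T$. Adding a trader outside $T_0$ to a set changes its cut by at most $\Delta$. Hence
\[
Y\ge4p-2|T_0|-(\Delta+2)|T|\ge4p-\delta p/4-(\Delta+2)|T| .
\]
The two bounds give $\mathbb E|T|\ge\delta^2p/132$, so the round costs at least $\delta^2p/264$ records in expectation. An epoch has at least $\log_2(\delta p/32)$ rounds. Taking many epochs gives $\gamma\ge\delta^2\log_2(\delta p/32)/528$.
\end{proof}

\subsection{No outside capital}

\begin{theorem}[No finite ratio]\label{thm:zero}
No randomized debt-free online algorithm has a finite competitive ratio, even for three users.
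\end{theorem}
\begin{proof}
Alice has budget $1$, and Bob and Carol have none. Keep an interval $[\alpha,\beta]$, initially $[0,1]$, and toss a fair coin in each round. On heads, replace the interval by its last third, and let Alice pay Bob the new $\alpha$. On tails, replace it by its first third, and let Alice pay Carol the new $1-\beta$. The payment is returned at once.

Take $\theta$ in the final interval. Channels of capacities $\theta$ and $1-\theta$ from Alice to Bob and to Carol serve all rounds, so $\OPT\le2$.

At the start of a round Alice owns every coin, so every channel of positive capacity contains her. The degrees of Bob and Carol therefore sum to at most $1$. The two possible payments sum to more than $1$. So each round forces a record with probability at least $1/2$, and the number of rounds is arbitrary.
\end{proof}

For the last result we use the hardness of set cover, in its equivalent form as hitting set \cite{RS97}. For some $c_0>0$, it is NP-hard to approximate the minimum size of a hitting set within $c_0$ times the logarithm of the instance size.

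\begin{theorem}[Offline hardness]\label{thm:hard}
There is a constant $c_1>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a debt-free configuration of cost at most $c_1\log n\cdot(\OPT+n)$.
\end{theorem}
\begin{proof}
Let $\mathcal F$ be a nonempty family of nonempty subsets of $U$, and let $Z$ be a smallest hitting set, of size $\tau$. The users are $U\cup\{v,v'\}$, and each has budget $n(n-1)$. Let $c^0$ be the complete network with all capacities equal to $2n$.

To \emph{drain} a set $S$, each member of $S$ pays $n$ to each nonmember. Afterwards $W(S)=c^0[S]$. We use two kinds of passes:
\begin{itemize}
\item In a pass of the first kind, for each pair of users, drain the pair and then undo the transfers in reverse order.
\item In a pass of the second kind, for each $F\in\mathcal F$, drain $F\cup\{v\}$, let $v$ pay $1$ to $v'$, and then undo the transfers in reverse order.
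\end{itemize}
A \emph{cycle} consists of $n$ passes of the first kind followed by $n$ of the second. The sequence consists of $n^2$ cycles. We claim that
\[
\tau n^2/2\le\OPT\le5\tau n^2 .
\]
Given the claim, a configuration of cost at most $\gamma\cdot(\OPT+n)$ determines $\tau$ within a factor $12\gamma$, which proves the theorem.

\emph{Upper bound.} The network $c^0$ serves the first kind of pass. For the second kind, obtain $c$ from $c^0$ by lowering each channel $\{v,u\}$ with $u\in Z$ by $1$, and raising $\{v,v'\}$ by $\tau$. We check that $W(S')\ge c[S']$ for every nonempty proper subset $S'$ while $S=F\cup\{v\}$ is being processed.

If $S'$ splits $S$ or its complement, then some channel leaving $S'$ is unused by the draining, and stays evenly split in $c^0$. So $W(S')\ge c^0[S']+n-1\ge c[S']$. If $S'=N\setminus S$, then $W(S')\ge c^0[S']=c[S']$. If $S'=S$, then $W(S)\ge c^0[S]-1\ge c[S]$, because $Z$ meets $F$. By Lemma \ref{lem:hall}, the network $c$ serves the pass. Hence $\OPT\le\binom n2+2(\tau+1)n^2\le5\tau n^2$.

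\emph{Lower bound.} Consider one cycle of a debt-free configuration. If every pass of one kind has a record, the cycle costs at least $n\ge\tau$. Otherwise there is a pass of each kind without records.

In the first of these passes, Lemma \ref{lem:free} gives $c_e+\ell(e)\le2n$ for every pair $e$ of users. Summing over pairs,
\[
c[N]+(n-1)\ell(N)\le B=c[N]+\ell(N).
\]
So $\ell=0$, and every channel between users has capacity exactly $2n$. In the second pass, $c[F\cup\{v\}]\le c^0[F\cup\{v\}]-1$ for every $F\in\mathcal F$. Thus, between the two passes, some channel with an end in $F$ has changed. The members of $U$ that belong to records of this cycle therefore form a hitting set, and the cycle costs at least $\tau/2$.
\end{proof}

\section{Discussion}

At a fixed fee per record, our ratios compare the amounts paid to miners. They bound how much demand for block space can come from uncertainty about future payments, and they show how outside capital reduces that bound.

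Several questions remain. At $\kappa=1$, the online ratio lies between $\Omega(\log\log n)$ and $O(\log n)$. We have not optimized the dependence on $\kappa$, and the constants of the mesh construction are far from practical. We have also assumed that the parties cooperate, and have capped the outside capital rather than charging interest on it.

Finally, in the market model of \cite{BSZ17} a user may give up a transfer whose value is below the fee. A dropped transfer changes the later wealth of both its sender and its receiver, so the algorithm and the optimum no longer see the same wealth vectors. Do logarithmic ratios survive when transfers can be dropped at a price?

\begin{thebibliography}{ABWW19}

\bibitem[ABWW19]{ABWW19}
G.~Avarikioti, K.~Besic, Y.~Wang, and R.~Wattenhofer. Online payment network design. arXiv:1908.00432, 2019.

\bibitem[AWW18]{AWW18}
G.~Avarikioti, Y.~Wang, and R.~Wattenhofer. Algorithmic channel design. In \emph{ISAAC}, 2018.

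\bibitem[BBLS23]{BBLS23}
S.~Bhattacharya, N.~Buchbinder, R.~Levin, and T.~Saranurak. Chasing positive bodies. In \emph{FOCS}, 2023. arXiv:2304.01889.

\bibitem[BCM$^+$22]{BCM22}
M.~Bastankhah, K.~Chatterjee, M.~A. Maddah-Ali, S.~Schmid, J.~Svoboda, and M.~Yeo. Online admission control and rebalancing in payment channel networks. arXiv:2209.11936, 2022.

\bibitem[BDD$^+$26]{BDD26}
M.~Bienkowski, J.~Dallot, D.~Danelski, M.~Pacut, and S.~Schmid. Competitive transaction admission in PCNs: Online knapsack with positive and negative items. arXiv:2604.08205, 2026.

\bibitem[BMS98]{BMS98}
A.~Bar-Noy, Y.~Mansour, and B.~Schieber. Competitive dynamic bandwidth allocation. In \emph{PODC}, 1998.

\bibitem[BSS12]{BSS12}
J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem[BSZ17]{BSZ17}
S.~Br\^anzei, E.~Segal-Halevi, and A.~Zohar. How to charge lightning: The economics of Bitcoin transaction channels. arXiv:1712.10222, 2017. Also in \emph{Allerton}, 2022.

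\bibitem[CKS$^+$25]{CKS25}
K.~Chatterjee, J.~M. K\v{r}i\v{s}\v{t}an, S.~Schmid, J.~Svoboda, and M.~Yeo. Boosting payment channel network liquidity with topology optimization and transaction selection. In \emph{DISC}, 2025.

\bibitem[DGGP11]{DGGP11}
P.~Dandekar, A.~Goel, R.~Govindan, and I.~Post. Liquidity in credit networks: A little trust goes a long way. In \emph{EC}, 2011.

\bibitem[FNS21]{FNS21}
M.~Fazli, S.~M. Nehzati, and M.~Salarkia. Building stable off-chain payment networks. arXiv:2107.03367, 2021.

\bibitem[GHS25]{GHS25}
P.~Guasoni, G.~Huberman, and C.~Shikhelman. Lightning network economics: Topology. \emph{Management Science}, 71(7):5477--5490, 2025.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[IMMP20]{IMMP20}
S.~Im, B.~Moseley, K.~Munagala, and K.~Pruhs. Dynamic weighted fairness with minimal disruptions. arXiv:2001.06841, 2020.

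\bibitem[PD16]{PD16}
J.~Poon and T.~Dryja. The Bitcoin lightning network: Scalable off-chain instant payments. Technical report, 2016.

\bibitem[Pic26]{Pic26}
R.~Pickhardt. A mathematical theory of payment channel networks. arXiv:2601.04835, 2026.

\bibitem[RS97]{RS97}
R.~Raz and S.~Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In \emph{STOC}, 1997.

\bibitem[SZ20]{SZ20}
Y.~Sali and A.~Zohar. Optimizing off-chain payment networks in cryptocurrencies. arXiv:2007.09410, 2020.

\bibitem[You02]{You02}
N.~E. Young. On-line file caching. \emph{Algorithmica}, 33(3):371--383, 2002.

\bibitem[YZ12]{YZ12}
K.~Yi and Q.~Zhang. Multidimensional online tracking. \emph{ACM Transactions on Algorithms}, 8(2), 2012.

\end{thebibliography}
\end{document}
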